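# Sharp worst-case accuracy of input-weighted trial spaces in frequency-weighted $\mathcal H_2$ model order reduction of single-input systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oblique projection of Zulfiqar, Sreeram, Ahmad and Du for double-sided frequency-weighted $\mathcal H_2$ model order reduction, the trial space is built from the input weight and the previous iterate. This paper determines the worst-case cost of that choice. Consider single-input systems of order $n>r+n_i$, a nonzero input weight of order $n_i$, and output weights of condition number $\kappa$. The best error attainable with such a trial space is within the factor $(\kappa+\kappa^{-1})/2$ of the optimal error of order $r$. This factor cannot be lowered, even if the test space is arbitrary and the order is raised to any fixed $k$. The examples are explicit. They have many more than $k$ outputs and a high-order output weight, and the better model is itself a first-order projection. Two outputs suffice when the input weight is constant. It is also shown that every single-input system of order $n\ge2$ with at least two outputs has ill-conditioned output weights under which a first-order model beats, by any prescribed factor, all models of order below $n$ given by frequency-weighted balanced truncation, by rational Krylov trial spaces with finite shifts, or by the exact input-weighted interpolation condition.

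## 1. Introduction

Model order reduction (MOR) replaces a large dynamic system by a reduced-order model (ROM) with a similar response. In most methods the state is confined to a trial space and the residual is made orthogonal to a test space. In applications such as controller reduction, the error is measured after multiplication by an input weight and an output weight, and the two spaces have to be adapted to these weights.

The classical method for this purpose is frequency-weighted balanced truncation (FWBT) (Enns, 1984). Among Krylov subspace methods, the iterative rational Krylov algorithm (Gugercin et al., 2008) satisfies the unweighted $\mathcal H_2$-optimality conditions when it converges. Weighted variants are given by Anić et al. (2013) and Breiten et al. (2015). The latter approximates the single-sided optimality conditions of Halevi (1992), and part of these conditions is enforced exactly by Zulfiqar et al. (2021b).

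For the double-sided problem, optimality conditions are given by Petersson (2013). Zulfiqar et al. (2021a) replace them by simpler conditions and propose a fixed-point iteration called FWHMOR. Its trial space is computed from the input weight and the previous iterate, and its test space from the output weight and the previous iterate. They attribute the remaining deviation from optimality to the projection framework, and they argue that it decays as the order of the ROM grows.

Projection in itself is known to be very flexible (Gallivan et al., 2003; Genin and Vandendorpe, 2007; Mlinarić and Gugercin, 2022). It is therefore natural to ask how much is lost through this particular trial space, and whether a better initial guess, a better test space or a higher order can recover the loss. We know of no published lower bound that applies to all of these modifications.

This paper answers the question in the worst case for single-input systems. Let $\kappa$ be the condition number of the output weight, $n_i$ the order of the input weight, and $\Gamma=(\kappa+\kappa^{-1})/2$.

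1. For every nonzero input weight and all $1\le r\le k$, compare the best error attainable with an FWHMOR trial space of dimension at most $k$ to the optimal error of order $r$. Over systems of order $n>r+n_i$, the worst ratio is exactly $\Gamma$ (Theorem 3.5). In particular, it does not decrease with $k$. For a fixed input weight, an explicit system with $p$ outputs attains $\Gamma$ up to a relative term $O(p^{-1/2}+k/p)$ (Theorem 3.4).
2. If the input weight is constant, two outputs are enough to approach $\Gamma$ (Theorem 4.1).
3. Every system of order $n\ge2$ with at least two outputs has output weights for which a first-order ROM is better, by a factor $c\kappa$, than all ROMs of order below $n$ in several standard classes, including FWBT (Theorem 4.2). The constant $c>0$ depends on the system, the input weight and the class, but not on $\kappa$.

The output weights in these lower bounds have order up to $n$. Weights of such high order are usual in controller reduction.

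The proofs use four known tools: Wielandt's inequality, an argument of Borwein and Erdélyi (2006) for shift-invariant spaces, the factorization of the Krylov error (Wolf, 2014), and the degree property of minimal polynomial bases (Forney, 1975).

Section 2 states the problem and reviews the trial spaces. Section 3 proves the matching upper and lower bounds, and Section 4 treats systems with few outputs. Section 5 evaluates the bounds on an example, and Section 6 concludes.

## 2. Preliminaries

This section introduces the problem, the trial spaces of FWHMOR, and the output weights used in the lower bounds. Table 1 lists the notation.

**Table 1.** Notation

| Notation | Meaning |
|---|---|
| $\lvert x\rvert$, $\lVert X\rVert$ | Euclidean norm, spectral norm |
| $X^*$ | Conjugate transpose |
| $\operatorname{Ran}X$ | Range |
| $\operatorname{dist}(x,\mathbb Ca)$ | $\min_{z\in\mathbb C}\lvert x-za\rvert$ |

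### 2.1. Problem Setting

Let $H(s)=C(sI-A)^{-1}B$ be a real, stable and minimal system of order $n$, with $m$ inputs and $p$ outputs. A ROM is a real system $\tilde H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B$. A feedthrough term would be copied to the ROM, so it is omitted. The ROM is a *projection* if

$$
\tilde A=\tilde W^TA\tilde V,\qquad \tilde B=\tilde W^TB,\qquad \tilde C=C\tilde V,\qquad \tilde W^T\tilde V=I .
$$

Its *trial space* is $\operatorname{Ran}\tilde V$, and its projector is $\Pi=\tilde V\tilde W^T$.

The input weight $W_i(s)=C_i(sI-A_i)^{-1}B_i+D_i$ is a stable $m\times m$ system of order $n_i$ with $\det W_i\not\equiv0$. It may be strictly proper. The output weight $W_o$ is a stable $p\times p$ system with a stable proper inverse. Its condition number is $\kappa=\|W_o\|_{\mathcal H_\infty}\|W_o^{-1}\|_{\mathcal H_\infty}$. Throughout, $\kappa>1$ and

$$
t=\frac{\kappa^2-1}{\kappa^2+1},\qquad \Gamma=\frac{\kappa+\kappa^{-1}}2=\frac1{\sqrt{1-t^2}} .
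$$

We use the two norms

$$
\|E\|_i^2=\frac1{2\pi}\int_{\mathbb R}\|(EW_i)(\mathrm i\omega)\|_F^2\,d\omega,\qquad
\|E\|_w^2=\frac1{2\pi}\int_{\mathbb R}\|(W_oEW_i)(\mathrm i\omega)\|_F^2\,d\omega
$$

and their inner products. For stable $E$ these are weighted $\mathcal H_2$-norms. The optimal error $e_r$ is the infimum of $\|H-\tilde H\|_w$ over stable ROMs of order at most $r$.

### 2.2. Trial Spaces of FWHMOR

A *pilot* of order $k$ is a pair $\hat A\in\mathbb R^{k\times k}$, $\hat B\in\mathbb R^{k\times m}$ such that $-\hat A$ shares no eigenvalue with $A$ or $A_i$. Let $A_iP_i+P_iA_i^T+B_iB_i^T=0$. Following Zulfiqar et al. (2021a), define $P_{13},P_{23},P_{12},\hat P$ by

$$
AP_{13}+P_{13}A_i^T+BL_2=0,\qquad \hat AP_{23}+P_{23}A_i^T+\hat BL_2=0,\tag{1}
$$

$$
AP_{12}+P_{12}\hat A^T+P_{13}C_i^T\hat B^T+BL_1=0,\qquad
\hat A\hat P+\hat P\hat A^T+P_{23}C_i^T\hat B^T+\hat BL_1=0,\tag{2}
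$$

where $L_2=C_iP_i+D_iB_i^T$ and $L_1=C_iP_{23}^T+D_iD_i^T\hat B^T$. The matrix $\hat P$ is used only when $\hat A$ is Hurwitz. In that case $\hat P$ is the gramian of $(sI-\hat A)^{-1}\hat BW_i$, and $P_{12}$ is the mixed gramian of $(sI-A)^{-1}BW_i$ with this function.

A *$P_{12}$-projection of order $k$* is a projection of order $k$ whose trial space is $\operatorname{Ran}P_{12}$ for some pilot of order $k$. No restriction is placed on $\tilde W$. Every iterate of FWHMOR is a $P_{12}$-projection, with the previous iterate as the pilot.

For a stable ROM, take $(\tilde A,\tilde B)$ as the pilot and put $\bar Z=CP_{12}-\tilde C\hat P$. One of the conditions that FWHMOR aims at is $\bar Z=0$, the state-space form of the input-weighted interpolation condition. The description by gramians gives

$$
\operatorname{tr}(\bar ZX^T)=\big\langle H-\tilde H,\;X(sI-\tilde A)^{-1}\tilde B\big\rangle_i\quad\text{for all real }X.\tag{3}
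$$

We call $\mathcal U\subset\mathbb R^n$ a *Krylov space* if $A\mathcal U\subset\mathcal U+\operatorname{Ran}B$. Equivalently, a matrix $U$ with range $\mathcal U$ satisfies

$$
AU=US+BL\tag{4}
$$

for some $S$ and $L$. This includes all rational Krylov spaces with finite shifts. If $m=1$ and $A$ and $S$ have no common eigenvalue, then

$$
Ux=f_x(A)B,\qquad f_x(z)=L(zI-S)^{-1}x.\tag{5}
$$

Indeed, $zf_x(z)=f_{Sx}(z)+Lx$, and (4) has only one solution.

A ROM is *carried by* $\mathcal U$ if the columns of $\tilde H(s)$ always lie in the complex span of $C\mathcal U$.

**Lemma 2.1.** *Every $P_{12}$-projection of order $k$, and every stable ROM of order $k$ with $\bar Z=0$, is carried by a Krylov space of dimension at most $k+n_i$. If $W_i$ is constant, then $\operatorname{Ran}P_{12}$ is itself a Krylov space.*

*Proof.* By (1) and (2), $U=[P_{12}\;\;P_{13}]$ satisfies (4) with

$$
S=-\begin{bmatrix}\hat A^T&0\\ C_i^T\hat B^T&A_i^T\end{bmatrix},\qquad L=-[L_1\;\;L_2].\tag{6}
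$$

For constant $W_i$ the block $P_{13}$ is absent. A $P_{12}$-projection is carried by $\operatorname{Ran}U$ because $\tilde C=C\tilde V$.

Now let $\bar Z=0$. If $\hat Px=0$, then $x^T(sI-\tilde A)^{-1}\tilde B=0$, since $\det W_i\not\equiv0$. Hence the columns of $(sI-\tilde A)^{-1}\tilde B$ lie in the complex span of $\operatorname{Ran}\hat P$. The claim follows from $\tilde C\hat P=CP_{12}$. ∎

### 2.3. A Family of Output Weights

Each of the following weights has one cheap output direction, which moves with the frequency.

**Lemma 2.2.** *Let $p\ge2$, and let $\alpha(s)$ be a real polynomial $p$-vector with no zero on the imaginary axis. For every $\kappa>1$ there is an output weight of condition number $\kappa$ and order at most $\deg\alpha$ such that*

$$
|W_o(\mathrm i\omega)x|^2=|x|^2+(\kappa^2-1)\operatorname{dist}\big(x,\mathbb C\alpha(\mathrm i\omega)\big)^2,\qquad x\in\mathbb C^p.\tag{7}
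$$

*Proof.* Write $\alpha(-s)^T\alpha(s)=q(-s)q(s)$ with $q$ Hurwitz, and put $u=\alpha/q$ and

$$
\Phi(s)=\kappa^2I-(\kappa^2-1)u(s)u(-s)^T .
$$

Then $\Phi$ is real and proper, satisfies $\Phi(-s)^T=\Phi(s)$, and has McMillan degree at most $2\deg\alpha$. On the imaginary axis and at infinity its eigenvalues are $1$ and $\kappa^2$.

By the spectral factorization theorem (Zhou et al., 1996, Chapter 13), such a positive definite function equals $W_o(-s)^TW_o(s)$, where $W_o$ and $W_o^{-1}$ are real, stable and proper, and $W_o$ has half the degree of $\Phi$. The quadratic form of $\Phi(\mathrm i\omega)$ is (7). ∎

## 3. Worst-case Accuracy of the Trial Space

This section shows that $P_{12}$-projections can come within the factor $\Gamma$ of the optimum, and then that no smaller factor is possible at any fixed order. The consequence for the optimality conditions is given last.

### 3.1. Accuracy Attainable by Projection

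We first record that unrestricted projections lose nothing. The argument is in essence that of Mlinarić and Gugercin (2022, Section 5).

**Proposition 3.1.** *Let $m=1$, $\operatorname{rank}C=p$ and $n\ge2r+1$. Then the infimum of $\|H-\tilde H\|_w$ over stable projections of order $r$ is $e_r$.*

*Proof.* Let $\mathcal O$ be the set of $\tilde V\in\mathbb R^{n\times r}$ for which $[\tilde V\;\;A\tilde V\;\;B]$ has full column rank. By controllability it contains $[AB\;\;A^3B\;\cdots\;A^{2r-1}B]$, so it is open and dense.

Given a stable triple $(\tilde A,\tilde B,\tilde C)$ of order $r$, choose $\tilde V\in\mathcal O$ with $C\tilde V$ arbitrarily close to $\tilde C$. Solve $\tilde W^T[\tilde V\;\;A\tilde V\;\;B]=[I\;\;\tilde A\;\;\tilde B]$. The resulting projection is $(\tilde A,\tilde B,C\tilde V)$. ∎

The next theorem concerns input-weighted pseudo-optimal ROMs of the kind studied by Zulfiqar et al. (2021b).

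**Theorem 3.2.** *Let $G(s)=\hat C(sI-\hat A)^{-1}\hat B$, where $\hat A\in\mathbb R^{r\times r}$ is Hurwitz and $(\hat A,\hat B)$ is controllable. Then the ROM $\tilde H(s)=CP_{12}\hat P^{-1}(sI-\hat A)^{-1}\hat B$ satisfies $\bar Z=0$ and*

$$
\|H-\tilde H\|_w\le\Gamma\,\|H-G\|_w .
$$

*If $m=1$ and $n>r+n_i$, then $\tilde H$ is a $P_{12}$-projection of order $r$.*

*Proof.* The gramian $\hat P$ is positive definite, and $\bar Z=0$ by construction. Put $x=H-\tilde H$ and $y=\tilde H-G$. By (3), $\langle x,y\rangle_i=0$.

Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states the following. If two inner product norms satisfy $a\|\cdot\|_i\le\|\cdot\|_w\le\kappa a\|\cdot\|_i$ with $a>0$, and if $\langle x,y\rangle_i=0$, then $|\langle x,y\rangle_w|\le t\|x\|_w\|y\|_w$. It applies on the span of $x$ and $y$ with $a=1/\|W_o^{-1}\|_{\mathcal H_\infty}$. Thus

$$
\|H-G\|_w^2\ge\|x\|_w^2-2t\|x\|_w\|y\|_w+\|y\|_w^2\ge(1-t^2)\|x\|_w^2 ,
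$$

which is the error bound.

Now let $m=1$ and $n>r+n_i$. With $S$ and $L$ from (6), the matrices $U=[P_{12}\;\;P_{13}]$ and $\hat U=[\hat P\;\;P_{23}]$ satisfy

$$
AU=US+BL,\qquad \hat A\hat U=\hat US+\hat BL .
$$

Suppose that $U\xi+B\beta=0$. By (5), $(f_\xi+\beta)(A)B=0$. The numerator of $f_\xi+\beta$ has degree at most $r+n_i<n$, so controllability forces $f_\xi+\beta\equiv0$. Applying (5) to $\hat U$ then gives $\hat U\xi+\hat B\beta=0$.

Consequently there is a $\tilde W$ with $\tilde W^T[U\;\;B]=[\hat U\;\;\hat B]$, and it also satisfies $\tilde W^TAU=\hat A\hat U$. For $\tilde V=P_{12}\hat P^{-1}$ we obtain $\tilde W^T\tilde V=I$, $\tilde W^TA\tilde V=\hat A$ and $\tilde W^TB=\hat B$. ∎

### 3.2. Limitation of the Trial Space

The example is a Laguerre network. Put

$$
\ell(s)=\frac{\sqrt2}{1+s},\qquad \theta(s)=\frac{1-s}{1+s}.
$$

The functions $\ell\theta^j$, $j\ge0$, form an orthonormal basis of $\mathcal H_2$. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis of $\mathbb R^n$, and let $J\mathbf e_j=\mathbf e_{j+1}$ for $j<n-1$ and $J\mathbf e_{n-1}=0$. Define

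$$
A=-(I+J)^{-1}(I-J),\qquad B=\sqrt2\,(I+J)^{-1}\mathbf e_0 .\tag{8}
$$

Then $(sI-A)^{-1}B=\ell\,(I-\theta J)^{-1}\mathbf e_0$ has the entries $\ell\theta^j$. In particular, $(A,B)$ is controllable.

Choose integers $T,\nu\ge1$, and set $p=2T+1$ and $n=2\nu T+1$. Let $C$ select the coordinates $0,\nu,\dots,2\nu T$. A large $\nu$ gives $p\ll n$. The system is

$$
H=\sqrt p\,\ell\,h,\qquad h=p^{-1/2}\begin{bmatrix}1&\theta^\nu&\cdots&\theta^{2\nu T}\end{bmatrix}^T.\tag{9}
$$

It is minimal because its last entry has order $n$. Let $v=C\mathbf e_{\nu T}$ be the middle unit vector of $\mathbb R^p$.

No Krylov space of small dimension can produce an output close to $v$. Part (a) of the next lemma is a discrete version of the argument of Borwein and Erdélyi (2006).

**Lemma 3.3.** *(a) Let $M_1,M_2$ be real square matrices whose sizes add up to $d$, and let*

$$
x_j=a_1M_1^{\,j}\xi_1+a_2M_2^{\,2T-j}\xi_2,\qquad 0\le j\le2T,
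$$

*with real rows $a_1,a_2$ and real columns $\xi_1,\xi_2$. Then $x_T^2\le\frac d{T+1}\sum_jx_j^2$.*

*(b) Let $\mathcal U$ be a Krylov space of (8) of dimension $d$, and let $R$ be the orthogonal projector onto $C\mathcal U$. Then $|Rv|^2\le2d/p$.*

*Proof.* (a) For $0\le j\le T$, the window $(x_j,\dots,x_{j+T})$ lies in the space of all vectors

$$
\big(a_1M_1^{\,l}\eta_1+a_2M_2^{\,T-l}\eta_2\big)_{0\le l\le T}.
$$

This space has dimension at most $d$. Its orthogonal projector therefore has a diagonal entry, say in position $l$, of size at most $d/(T+1)$. Every vector $y$ of the space then satisfies $y_l^2\le d|y|^2/(T+1)$. Apply this to the window with $j=T-l$.

(b) Let $U$ be a basis matrix of $\mathcal U$, with rows $u_0,\dots,u_{n-1}$. Multiplying (4) by $I+J$ and reading row $j\ge1$ gives

$$
u_j(I+S)=u_{j-1}(I-S).
$$

Choose the basis so that $S=\operatorname{diag}(S_1,S_2)$, where $S_2$ is the part belonging to the eigenvalue $-1$. Put $N_1=(I-S_1)(I+S_1)^{-1}$ and $N_2=(I+S_2)(I-S_2)^{-1}$. Then $u_j=[a_1N_1^{\,j}\;\;a_2N_2^{\,n-1-j}]$ for suitable rows $a_1,a_2$.

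Thus every vector of $C\mathcal U$ has the form in (a), with $M_1=N_1^\nu$ and $M_2=N_2^\nu$. The number $|Rv|^2$ is the maximum of $x_T^2$ over $x\in C\mathcal U$ with $|x|\le1$. It is therefore at most $d/(T+1)\le2d/p$. ∎

**Theorem 3.4.** *Let $H$ be the system (9), let $W_i$ be any nonzero scalar input weight, and put $\tau=\|W_i\|_{\mathcal H_\infty}^2/\|\ell W_i\|_{\mathcal H_2}^2$. For every $\kappa>1$ there are an output weight of condition number $\kappa$ and order less than $n$, and a stable first-order projection $G$, with the following property. Every ROM carried by a Krylov space of dimension at most $d$ satisfies*

$$
\|H-\tilde H\|_w^2\ge(1-\varepsilon)\,\Gamma^2\,\|H-G\|_w^2,\qquad
\varepsilon=\frac2{\sqrt p}+\frac{(\tau+2)d}{p}.\tag{10}
$$

*In particular, (10) holds with $d=k+n_i$ for every $P_{12}$-projection of order at most $k$, and for every stable ROM of order at most $k$ with $\bar Z=0$.*

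*Proof.* We may assume $\varepsilon<1$. On the imaginary axis, $h$ and $v$ are unit vectors with $|v^Th|=p^{-1/2}$. Hence, for $x,y\in\mathbb C$,

$$
(1-p^{-1/2})(|x|^2+|y|^2)\le|xh+yv|^2\le(1+p^{-1/2})(|x|^2+|y|^2).\tag{11}
$$

Let $W_o$ be the weight of Lemma 2.2 for $\alpha=(1+s)^{n-1}(h-v)$, which has no imaginary zero by (11).

*The first-order model.* Take

$$
\tilde V=\mathbf e_{\nu T},\qquad \tilde W=(I+J)^T(\mathbf e_{\nu T}+t\sqrt p\,\mathbf e_0).
$$

By (8), $\tilde W^T\tilde V=1$, $\tilde W^TA\tilde V=-1$ and $\tilde W^TB=t\sqrt{2p}$. This projection is $G=t\sqrt p\,\ell\,v$, so $H-G=\sqrt p\,\ell\,(h-tv)$. Since

$$
h-tv=\tfrac{1+t}2(h-v)+\tfrac{1-t}2(h+v),
$$

(7) and (11) give

$$
|W_o(h-tv)|^2\le(1+p^{-1/2})\Big[1+t^2+(\kappa^2-1)\frac{(1-t)^2}2\Big]=(1+p^{-1/2})\frac{2\kappa^2}{\kappa^2+1}.
$$

After integration,

$$
\|H-G\|_w^2\le\Lambda^2:=p\,\|\ell W_i\|_{\mathcal H_2}^2\,(1+p^{-1/2})\,\frac{2\kappa^2}{\kappa^2+1}.\tag{12}
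$$

*Models carried by a Krylov space.* Let $\tilde H=\sqrt p\,\ell\,g$ be carried by $\mathcal U$, and let $R$ be as in Lemma 3.3. Then $Rg=g$ at every frequency. Put

$$
\eta(\omega)=p^{-1/2}+|Rh(\mathrm i\omega)|^2+|Rv|^2 .
$$

By (11) and the Cauchy–Schwarz inequality,

$$
|xh+yv-g|^2\ge|xh+yv|^2-|R(xh+yv)|^2\ge(1-\eta)(|x|^2+|y|^2).
$$

The choice $(x,y)=(1,0)$ gives $|h-g|^2\ge1-\eta$. The choice $(x,y)=(1-z,z)$, together with $|1-z|^2+|z|^2\ge\frac12$, gives

$$
\operatorname{dist}\big(h-g,\mathbb C(h-v)\big)^2\ge\tfrac12(1-\eta).
$$

Both bounds are trivial where $\eta>1$. By (7),

$$
|W_o(h-g)|^2\ge\tfrac12(\kappa^2+1)(1-\eta).\tag{13}
$$

The entries of $H$ are orthonormal, so

$$
\frac1{2\pi}\int|\ell W_i|^2|Rh|^2\,d\omega\le\|W_i\|_{\mathcal H_\infty}^2\frac{\operatorname{tr}R}p\le\|\ell W_i\|_{\mathcal H_2}^2\frac{\tau d}p .
$$

Multiply (13) by $p|\ell W_i|^2$, integrate, and use Lemma 3.3(b). This yields

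$$
\|H-\tilde H\|_w^2\ge p\,\|\ell W_i\|_{\mathcal H_2}^2\,\frac{\kappa^2+1}2\Big(1-p^{-1/2}-\frac{(\tau+2)d}p\Big)\ge(1-\varepsilon)\Gamma^2\Lambda^2.\tag{14}
$$

The last step uses $1-x-y\ge(1-2x-y)(1+x)$ for $x,y\ge0$. Now (10) follows from (12) and (14), and the final assertion follows from Lemma 2.1. ∎

The upper and lower bounds combine into the main result.

**Theorem 3.5.** *Fix a nonzero scalar input weight, a number $\kappa>1$ and integers $1\le r\le k$. Let $f_k$ be the infimum of $\|H-\tilde H\|_w$ over stable $P_{12}$-projections of order at most $k$. Then*

$$
f_k\le\frac{\kappa+\kappa^{-1}}2\;e_r
$$

*for all single-input systems of order $n>r+n_i$ and all output weights of condition number $\kappa$. No smaller constant is valid, even if $C$ is required to have full row rank. Both statements also hold if $f_k$ is the infimum over stable ROMs of order at most $k$ with $\bar Z=0$.*

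*Proof.* Every stable single-input ROM of order at most $r$ has a stable controllable realization of order $r$. The inequality thus follows from Theorem 3.2.

For the system (9), $C$ has full row rank, $\|H-G\|_w>0$, and $e_r\le\|H-G\|_w$. For large $p$, Theorem 3.4 gives $f_k\ge\sqrt{1-\varepsilon}\,\Gamma\|H-G\|_w$, and $\varepsilon\to0$ as $p\to\infty$. ∎

**Remark 1.** The lower bound holds for every iterate of FWHMOR, from every initial guess. It also holds for any method that enforces $\bar Z=0$ exactly, such as the interpolation framework that Zulfiqar et al. (2021a) propose as future work. The upper bound concerns the best pilot and test space. It is not a guarantee for FWHMOR itself.

**Remark 2.** Replacing $(H,W_i,W_o)$ by $(H^T,W_o^T,W_i^T)$ turns the results into statements about test spaces for single-output systems. In this form the lower bounds apply to the method of Breiten et al. (2015), whose test space is an unweighted rational Krylov space.

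### 3.3. Deviation from First-order Optimality

The norm of a gradient depends on the state basis, so we measure the deviation in a way that does not. For a stable ROM, put

$$
\gamma(\tilde H)=\frac{\|H-\tilde H\|_w}{\min_X\|H-X(sI-\tilde A)^{-1}\tilde B\|_w}.
$$

The squared error is a convex quadratic function of $\tilde C$. Hence $\gamma=1$ exactly when the first-order optimality condition for $\tilde C$ holds.

**Proposition 3.6.** *In the setting of Theorem 3.4, let $\tilde H$ be a stable controllable ROM of order $k<n$, carried by a Krylov space of dimension at most $d$, and let $\varepsilon<1$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\tilde A$. Then*

$$
\gamma(\tilde H)\ge\frac{\sqrt{1-\varepsilon}\;\Gamma}{1+\kappa\sqrt\tau\,\rho},\qquad
\rho=\prod_{j=1}^k\Big|\frac{1+\lambda_j}{1-\lambda_j}\Big| .
$$

*If in addition $\bar Z=0$, then $\gamma(\tilde H)\le\Gamma$.*

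*Proof.* The entries of $(sI-\tilde A)^{-1}\tilde B$ span the orthogonal complement of $b\mathcal H_2$, where $b$ is the Blaschke product with poles $\lambda_j$. The function $\ell$ is the normalized reproducing kernel at $s=1$. Its orthogonal projection $\tilde\ell$ onto that span therefore satisfies $\|\ell-\tilde\ell\|_{\mathcal H_2}=|b(1)|=\rho$.

The model $t\sqrt p\,\tilde\ell\,v$ has the form $X(sI-\tilde A)^{-1}\tilde B$. By (12), its error is at most

$$
\Lambda+\kappa\sqrt p\,\|W_i\|_{\mathcal H_\infty}\rho\le\Lambda(1+\kappa\sqrt\tau\,\rho).
$$

Comparison with (14) gives the lower bound. The upper bound is Theorem 3.2, with the minimizer over $X$ in the role of $G$. ∎

If the poles stay in a fixed compact subset of the open left half-plane, then $\rho$ decays geometrically in $k$. For such ROMs with $\bar Z=0$, the deviation $\gamma$ tends to its largest possible value $\Gamma$ as $k\to\infty$ and $k/p\to0$. A decay of $\gamma$ to $1$ with the order therefore cannot hold uniformly over systems and output weights of a given condition number.

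## 4. Systems with Few Outputs

The example of Section 3 needs more outputs than reduced states, and its controllability gramian is the identity. This section gives lower bounds for two outputs, and then for arbitrary single-input systems with at least two outputs.

Both use the factorization of the Krylov error (Wolf, 2014). Let $m=1$, and let a projection satisfy $A\tilde V=\tilde VS+BL$. Then $\tilde A=S+\tilde BL$, so

$$
(sI-A)\tilde V=\tilde V(sI-\tilde A)-(B-\tilde V\tilde B)L .
$$

It follows that

$$
H(s)-\tilde H(s)=C(sI-A)^{-1}(B-\tilde V\tilde B)\,\big[1+L(sI-\tilde A)^{-1}\tilde B\big].\tag{15}
$$

Thus, at any order, the error is a scalar function times $C(sI-A)^{-1}x$ for a unit vector $x\in\mathbb R^n$.

### 4.1. The Sharp Constant for Two Outputs

**Theorem 4.1.** *Let $W_i=1$, $\kappa>1$, $1\le k<n$ and $0<c<\sqrt{1-k/n}$. There are a single-input system of order $n$ with $p=\operatorname{rank}C=2$, an output weight of condition number $\kappa$, and a stable first-order ROM $G$ such that*

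$$
\|H-\tilde H\|_w\ge c\,\Gamma\,\|H-G\|_w
$$

*for every stable projection of order at most $k$ whose trial space is a Krylov space. This includes all stable $P_{12}$-projections of these orders.*

*Proof.* Take $(A,B)$ from (8), and for $\delta>0$ let

$$
H_\delta=\ell\begin{bmatrix}\delta\\ \theta^{n-1}\end{bmatrix},\qquad
h=\begin{bmatrix}0\\ \theta^{n-1}\end{bmatrix},\qquad
v=\begin{bmatrix}1\\0\end{bmatrix},\qquad G=t\,\ell\,v .
$$

The output matrix has the rows $\delta\mathbf e_0^T$ and $\mathbf e_{n-1}^T$, and the system is observable from the second row alone. Use the weight of Lemma 2.2 for $\alpha=(1+s)^{n-1}(h-v)$. The computation leading to (12), now with $v^Th=0$, gives

$$
\lim_{\delta\to0}\|H_\delta-G\|_w^2\le\frac{2\kappa^2}{\kappa^2+1}.
$$

Suppose that the assertion fails along a sequence $\delta\to0$, with ROMs $\tilde H_\delta$. Then

$$
\limsup\|H_\delta-\tilde H_\delta\|_w^2\le c^2(\kappa^2+1)/2.\tag{16}
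$$

By (7), the second entries $\psi_\delta$ of $\tilde H_\delta$ are bounded in $\mathcal H_2$. Write $\psi_\delta=y_\delta/q_\delta$, where $q_\delta$ is Hurwitz of degree at most $k$ and the joint coefficient vector has norm one. Along a subsequence, $(y_\delta,q_\delta)\to(y,q)\ne0$. The norm bound shows that $q=0$ would force $y=0$, so $q\ne0$.

Hence $\psi_\delta\to\psi=y/q$ outside a finite set. The function $\psi$ has no pole in the open right half-plane, and it is square integrable on the imaginary axis by Fatou's lemma. So it is stable and strictly proper, of order at most $k$.

Let $x_\delta$ be the unit vectors from (15), and pass to a subsequence with $x_\delta\to x$. The first entry of the error equals the second entry multiplied by

$$
\delta\;\frac{\mathbf e_0^T(sI-A)^{-1}x_\delta}{\mathbf e_{n-1}^T(sI-A)^{-1}x_\delta}.
$$

By observability, $\mathbf e_{n-1}^T(sI-A)^{-1}x\not\equiv0$, so this factor tends to zero outside a finite set. The error thus converges almost everywhere to $[0\;\;\ell\theta^{n-1}-\psi]^T$. By (7) and Fatou's lemma,

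$$
\liminf\|H_\delta-\tilde H_\delta\|_w^2\ge\frac{\kappa^2+1}2\,\|\ell\theta^{n-1}-\psi\|_{\mathcal H_2}^2 .
$$

Write $\psi=a(sI-F)^{-1}b$ with $F$ Hurwitz of size at most $k$. The coefficient of $\ell\theta^j$ in $\psi$ is $\sqrt2\,aM_1^{\,j}(I-F)^{-1}b$, where $M_1=(I-F)^{-1}(I+F)$. Lemma 3.3(a) with $T=n-1$ gives

$$
\langle\psi,\ell\theta^{n-1}\rangle^2\le\frac kn\|\psi\|_{\mathcal H_2}^2 .
$$

Therefore $\|\ell\theta^{n-1}-\psi\|_{\mathcal H_2}^2\ge1-k/n>c^2$, which contradicts (16). ∎

### 4.2. A Lower Bound for Every System

In the next theorem, both the system and the input weight are prescribed.

**Theorem 4.2.** *Let $H$ be any minimal stable system with one input, $p\ge2$ outputs and order $n\ge2$. Let $W_i\ne0$ and $M>0$. There are a stable first-order ROM $G$ and a constant $c>0$ with the following property. For every $\kappa>1$ there is an output weight of condition number $\kappa$ and order at most $n$ such that*

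$$
\|H-\tilde H\|_w\ge c\,\kappa\,\|H-G\|_w
$$

*for every ROM $\tilde H$ of order $k<n$ in any of the following classes:*

- *(a) ROMs with $\|\tilde H\|_i\le M$;*
- *(b) projections with $\|\Pi\|\le M$;*
- *(c) projections whose trial space is a Krylov space;*
- *(d) $P_{12}$-projections with $2k<p$.*

*If $\operatorname{rank}C=p$ and $n\ge3$, then $G$ can be chosen to be a projection.*

*Proof.* *Choice of $G$.* Let $\chi(s)=\det(sI-A)$, and fix $\lambda>0$ with $\chi(-\lambda)\ne0$. We take $G=g/(s+\lambda)$, where $g\in\mathbb R^p$ avoids two small sets.

Let $Y_0$ be the closure of the set of real vectors of the form $(s+\lambda)H(s)$ with $s\in\mathbb C$. Any two rational functions of $s$ satisfy a nontrivial polynomial relation. Since $p\ge2$, the set $Y_0$ is nowhere dense.

For the second set, write (1) and (2) as

$$
A_f\begin{bmatrix}P_{12}\\P_{23}^T\end{bmatrix}+\begin{bmatrix}P_{12}\\P_{23}^T\end{bmatrix}\hat A^T+B_f\hat B^T=0,\qquad
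A_f=\begin{bmatrix}A&BC_i\\0&A_i\end{bmatrix},\quad
B_f=\begin{bmatrix}P_{13}C_i^T+BD_iD_i^T\\L_2^T\end{bmatrix}.
$$

The matrices $A_f$ and $B_f$ do not depend on the pilot. Apply (5) to this equation. For a pilot of order $k$, every vector of $\operatorname{Ran}(CP_{12})$ equals $[C\;\;0]f(A_f)B_f$, where $f$ is a real strictly proper scalar function with a monic denominator of degree $k$. These vectors form a semialgebraic cone of dimension at most $2k$. Let $Y_1$ be the closure of the union of these cones over $2k<p$. It has dimension less than $p$, so it is nowhere dense.

Choose $g\notin Y_0\cup Y_1$ so large that

$$
\|G\|_i>M,\qquad |g|>2M\|C\|\,|B| .\tag{17}
$$

If $\operatorname{rank}C=p$ and $n\ge3$, choose $g$ also in the open dense set $C\mathcal O$, with $\mathcal O$ as in the proof of Proposition 3.1 for $r=1$. That proof then shows that $G$ is a projection.

*Choice of the weight.* Put

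$$
\alpha(s)=\chi(s)\big[(s+\lambda)H(s)-g\big]=(s+\lambda)\chi(s)\,[H(s)-G(s)].
$$

The coefficient of $s^n$ in $\alpha$ is $CB-g$, which is nonzero because $CB\in Y_0$. At a root of $\chi$ we have $\alpha=(s+\lambda)\chi H\ne0$, since $\chi$ is the least common denominator of the minimal single-input system $H$. At all other points, $\alpha\ne0$ because $g\notin Y_0$.

So $\alpha$ has degree $n$ and no complex zero. A polynomial vector that is a rational multiple of $\alpha$ must then be a polynomial multiple of it. In particular,

$$
\text{a polynomial vector of degree less than }n\text{ that is parallel to }\alpha\text{ is zero.}\tag{18}
$$

Let $W_o$ be the weight of Lemma 2.2 for this $\alpha$, and define

$$
\mathcal D(\tilde H)=\frac1{2\pi}\int|W_i|^2\operatorname{dist}(G-\tilde H,\mathbb C\alpha)^2\,d\omega .
$$

Since $H-G$ is parallel to $\alpha$, (7) gives

$$
\|H-G\|_w=\|H-G\|_i,\qquad \|H-\tilde H\|_w^2\ge\kappa^2\,\mathcal D(\tilde H).
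$$

Neither $\|H-G\|_i$ nor $\mathcal D$ depends on $\kappa$. It remains to prove that $\mathcal D$ has a positive infimum on each class.

*A limit argument.* Suppose that $\mathcal D(\tilde H_j)\to0$ within one class. Write $\tilde H_j=y_j/q_j$, where $q_j$ is a constant multiple of the characteristic polynomial of the reduced matrix and the joint coefficient vector has norm one. Pass to a subsequence with $(y_j,q_j)\to(y,q)\ne0$.

The polynomials $(s+\lambda)q_j$ are uniformly bounded on the segment $[-\mathrm i,\mathrm i]$. Hence

$$
\int_{-1}^1|W_i|^2\operatorname{dist}\big(qg-(s+\lambda)y,\;\mathbb C\alpha\big)^2\,d\omega=0 .
$$

The polynomial vector $qg-(s+\lambda)y$ is therefore parallel to $\alpha$ on this segment, and so everywhere. Its degree is less than $n$, so it vanishes by (18). It follows that $q\ne0$, and that $\tilde H_j(s)\to G(s)$ wherever $q(s)\ne0$.

This convergence is impossible in each class.

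(a) Fatou's lemma would give $\|G\|_i\le M$, contrary to (17).

(b) A projection satisfies $\tilde H(s)=C(sI-\Pi A)^{-1}\Pi B$. Thus $|s\tilde H_j(s)|\le2M\|C\|\,|B|$ for $|s|\ge2M\|A\|$. Letting $j\to\infty$ and then $s\to\infty$ contradicts (17).

(c) By (15), $H-\tilde H_j$ is parallel to $C(sI-A)^{-1}x_j$ with $|x_j|=1$. For a limit point $x$, the polynomial vector $\chi(s)C(sI-A)^{-1}x$ is then parallel to $\alpha$. It has degree less than $n$ and is nonzero by observability, contrary to (18).

(d) For real $s>0$ with $q(s)\ne0$ and for large $j$, the vector $(s+\lambda)\tilde H_j(s)$ lies in $Y_1$. Its limit $g$ would lie in $Y_1$ as well. ∎

**Remark 3.** For a suitable $M$ that does not depend on $W_o$, the theorem covers the following ROMs at every order $k<n$.

- A stable ROM with $\bar Z=0$ has $\|\tilde H\|_i\le\|H\|_i$ by (3), so it belongs to (a).
- The FWBT projector is orthogonal in the inner product given by $P^{-1}$, where $P>0$ is the input-weighted controllability gramian. Its norm is at most $(\|P\|\,\|P^{-1}\|)^{1/2}$, so FWBT belongs to (b).
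- If $W_i$ is constant, every iterate of FWHMOR belongs to (c) by Lemma 2.1.

For ROMs with $\bar Z=0$, Theorem 3.2 shows that the linear growth in $\kappa$ is the fastest possible.

**Remark 4.** Weights with a moving cheap direction occur in controller reduction. Let $p=2$, regard $H$ as a controller, and take the plant

$$
\Sigma(s)=\frac{\sigma}{(s+1)^{n+1}}\begin{bmatrix}-\alpha_2(s)&\alpha_1(s)\end{bmatrix}.
$$

The loop is stable for small $\sigma$. Since $\Sigma H=\Sigma G$, the first-order controller $G$ has the same loop gain as $H$. The closed-loop output weight $(1+\Sigma H)^{-1}\Sigma$ annihilates $\alpha$, as $\kappa^{-1}W_o$ does in the limit $\kappa\to\infty$.

## 5. Illustrative Example

Consider the band-pass input weight of the first example of Zulfiqar et al. (2021a),

$$
W_i(s)=\frac{2s}{s^2+2s+35}.
$$

Here $n_i=2$, $\|W_i\|_{\mathcal H_\infty}=1$ and $\|\ell W_i\|_{\mathcal H_2}^2=1/19$, so $\tau=19$. Take the system (9) with $p=10001$.

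Table 2 lists the lower bound $\sqrt{1-\varepsilon}\,\Gamma$ from (10). It bounds the ratio between the error of any $P_{12}$-projection of order $k$ and the error of the first-order projection $G$. The entries are evaluations of the proved bound, rounded down, and involve no simulation.

**Table 2.** Guaranteed error ratios

| $\kappa$ | $k=1$ | $k=15$ | $k=100$ | $\Gamma$ |
|---|---|---|---|---|
| 2 | 1.23 | 1.21 | 1.09 | 1.25 |
| 10 | 4.98 | 4.90 | 4.41 | 5.05 |
| 100 | 49.3 | 48.5 | 43.7 | 50.005 |

By Theorem 3.2, some first-order $P_{12}$-projection already has ratio at most $\Gamma$. No $P_{12}$-projection of order $100$ has a ratio more than $13\%$ below this value.

## 6. Conclusion

For single-input systems of order $n>r+n_i$, the input-weighted trial space costs exactly the factor $(\kappa+\kappa^{-1})/2$ in the worst case. No choice of pilot, test space or fixed higher order reduces this factor. Unrestricted projections have no such loss when $C$ has full row rank and $n\ge2r+1$. A projection method with a better worst-case guarantee must therefore use other trial spaces. In addition, every single-input system of order $n\ge2$ with at least two outputs has output weights for which FWBT, Krylov trial spaces and the condition $\bar Z=0$ lose a factor proportional to $\kappa$ at all orders below $n$.

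The lower bounds use matrix-valued output weights of high order. They do not settle the case of single-input single-output systems, or that of output weights of fixed low order. The constant $c$ in Theorem 4.2 comes from compactness and is not estimated. For a dynamic input weight, that theorem also leaves open the $P_{12}$-projections of order $k\ge p/2$ that lie outside classes (a)–(c).
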